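# Mean Semismoothness of the Gradient of the Moreau–Yosida Regularization for Piecewise C² Convex Programs without Rank Conditions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the gradient $g$ of the Moreau–Yosida regularization of a convex program with piecewise $C^2$ objective and constraints. For $C^2$ constraints, Meng and Zhao proved that $g$ is semismooth under a rank condition called (GAIPCQ). We drop that condition and assume only that the proximal subproblems admit locally bounded multipliers, as they do under Slater's condition. Then $g$ need not be semismooth. We show that it is nevertheless directionally differentiable and satisfies the semismoothness estimate in the mean, at every point. If the pieces have $\alpha$-Hölder Hessians, the $L^q$ mean of the semismoothness residual over a ball of radius $r$ is $O(r^{1+\alpha/q})$. This exponent is sharp for all $0<\alpha\le1$ and $1\le q<\infty$. If the Hessians are Lipschitz and the regularization is strongly convex near the solution, a Newton method using randomly perturbed points converges R-quadratically almost surely.

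*Key Words:* Moreau–Yosida regularization; Piecewise $C^2$ functions; Semismoothness; Constraint qualifications.

*AMS Subject Classification:* 90C25; 49J52; 65K10.

## 1. INTRODUCTION

Consider the convex program

$$\min f_0(y)\quad\text{s.t. } f_i(y)\le0,\quad i=1,\dots,m, \tag{1}$$

where $f_0,\dots,f_m$ are convex and piecewise $C^2$ on $\mathbb R^n$ and the feasible set $D$ is nonempty. Affine equations are allowed, each written as two inequalities. Let $f$ be the sum of $f_0$ and the indicator function of $D$. For a symmetric positive definite matrix $M$, the Moreau–Yosida regularization of $f$ is

$$\eta(x)=\min_y\Big\{f(y)+\tfrac12(y-x)^TM(y-x)\Big\}. \tag{2}$$

Write $p(x)$ for the minimizer in (2). The gradient $g(x)=\nabla\eta(x)=M(x-p(x))$ is Lipschitz continuous, and its zeros are the solutions of (1). The behavior of Newton's method near a point $\bar x$ is governed by the residual

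$$\mathcal R(x)=\|g(x)-g(\bar x)-g'(x)(x-\bar x)\|, \tag{3}$$

which is defined almost everywhere. Semismoothness of $g$ at $\bar x$ amounts to directional differentiability together with $\mathcal R(x)=o(\|x-\bar x\|)$. It underlies the convergence theorems of Qi and Sun (1993) and Fukushima and Qi (1996).

For $C^2$ pieces, semismoothness has usually been derived from a rank condition on the active gradients. Pang and Ralph (1996) and Sun and Han (1997) used constant rank. Mifflin et al. (1999) used the weaker condition (AIPCQ) for unconstrained problems. Meng and Zhao (2004, Proposition 3.1) added $C^2$ inequality constraints and showed that, under (GAIPCQ), $g$ is piecewise smooth and hence semismooth.

Later work took several routes. Meng et al. (2005) reduced the question to the projection onto the epigraph of $f$. Benko (2019) proved the related semismooth* property of normal cone mappings under a nondegeneracy condition. The theorem of Bolte et al. (2009) needs no rank condition, but it requires tame data, such as semialgebraic data, and the order it provides depends on the problem. Directional differentiability alone is known for $C^2$ programs under Slater's condition (Shapiro, 1988). Recently, Lewis and Pirani (2026) proved a growth property of strongly convex piecewise $C^2$ functions without rank conditions, with a view to first-order methods.

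In this paper we assume neither a rank condition nor tameness. We require only locally bounded multipliers for (2). This holds for all unconstrained problems, under Slater's condition, and in the setting of Meng and Zhao. The pointwise estimate $\mathcal R(x)=o(\|x-\bar x\|)$ is false in this generality, even for $n=1$ (Example 3.1). Our main result, Theorem 3.1, shows that it always holds in the mean, and therefore outside a set of density zero at $\bar x$. For pieces with $\alpha$-Hölder Hessians we obtain the sharp bound

$$\Big(\operatorname*{avg}_{B(\bar x,r)}\mathcal R^q\Big)^{1/q}\le Cr^{1+\alpha/q},\qquad 1\le q<\infty. \tag{4}$$

For $\alpha=q=1$ this is the mean form of *strong* semismoothness. No base point $\bar x$ is excluded, however degenerate the active gradients are at $p(\bar x)$. When (GAIPCQ) holds, the same proof gives the theorem of Meng and Zhao, now with piecewise $C^2$ constraints and affine equations, and without their Assumption 3.4 on nonzero multipliers.

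Several ideas are borrowed. Lemma 3.4 uses a packing argument of the kind applied to singular sets of convex functions (cf. Alberti et al., 1992). Lemma 3.5 follows the method of Yomdin (1983), which combines Taylor approximation on small cubes with semialgebraic bounds. Splitting multipliers by the rank of the limiting Jacobian is familiar from degenerate nonlinear programming, where fast methods for modified optimality systems are known (Izmailov and Solodov, 2004). Evaluating derivatives at random nearby points is the device of gradient sampling (Burke et al., 2005). To our knowledge, the mean estimates are new.

Section 2 contains definitions and auxiliary facts. Section 3 proves the main theorem, shows that it is sharp, and applies it to Newton's method. Section 4 gives concluding remarks.

## 2. DEFINITIONS AND PRELIMINARY RESULTS

We write $B(x,r)$ for the closed Euclidean ball, $B_r=B(0,r)$ and $Q_0=[-1,1]^n$. The symbol $\operatorname{avg}$ denotes the mean with respect to Lebesgue measure, and $\mathcal H^d$ is Hausdorff measure. A measurable set $E$ has *density zero* at $x$ if the fraction of $B(x,r)$ that it occupies tends to zero with $r$. Constants $C$ may change from line to line. For Rademacher's theorem, the density theorem and the area formula, see Federer (1969).

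**Definition 2.1.** A locally Lipschitz map $F$ is *semismooth* at $\bar x$ if it is directionally differentiable there and
$$F(x)-F(\bar x)-V(x-\bar x)=o(\|x-\bar x\|)$$
uniformly over $V$ in the Clarke Jacobian $\partial F(x)$.

**Definition 2.2.** A continuous map on an open set is *piecewise $C^k$* if there are finitely many $C^k$ maps on that set, its *pieces*, such that at each point it agrees with one of them.

Piecewise $C^1$ maps are semismooth (Facchinei and Pang, 2003, Sec. 7.4). The subdifferential of a convex piecewise $C^1$ function at $y$ lies in the convex hull of the gradients of the pieces that agree with it at $y$ (Pang and Ralph, 1996).

Let $\{h_j\}$ be the pieces of $f_0$, and let $\{\psi_l\}$ list the pieces of all the constraints. A $C^2$ constraint is its own single piece. Put
$$J(y)=\{j:h_j(y)=f_0(y)\},\qquad L(y)=\{l:\psi_l(y)=0\}.$$
With $y=p(x)$, the multiplier rule for (2) reads

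$$g(x)=\sum_{j\in J(y)}\lambda_j\nabla h_j(y)+\sum_{l\in L(y)}\nu_l\nabla\psi_l(y),\qquad \lambda,\nu\ge0,\quad\sum_j\lambda_j=1. \tag{5}$$

**Definition 2.3.** The *bounded multiplier condition* (BM) holds at $\bar x$ if there is $\kappa$ such that, for every $x$ near $\bar x$, system (5) has a solution with $\|\nu\|\le\kappa$.

**Definition 2.4** (Meng and Zhao, 2004, for $C^2$ constraints). (GAIPCQ) holds at $\bar y\in D$ if the following is true. Whenever $y^i\to\bar y$ in $D$, $J\subseteq J(y^i)$, $L\subseteq L(y^i)$, and the vectors

$$(\nabla h_j(y),1),\ j\in J,\qquad(\nabla\psi_l(y),0),\ l\in L, \tag{6}$$

are linearly independent at every $y=y^i$, they are linearly independent at $y=\bar y$.

**Proposition 2.1.** *(BM) holds at $\bar x$ in each of the following cases.*

*(a) (Slater's condition.) Some $\hat y\in D$ satisfies $f_i(\hat y)<0$ for every nonaffine constraint $f_i$.*

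*(b) System (5) is solvable for all $x$ near $\bar x$, and (GAIPCQ) holds at $p(\bar x)$.*

*Proof.* (a) Let $x$ range over a bounded set and put $y=p(x)$. By Rockafellar (1970, Theorems 28.2 and 28.3),
$$g(x)=v_0+\sum_{i\ge1}\gamma_iv_i,\qquad v_i\in\partial f_i(y),\quad\gamma_i\ge0,\quad\gamma_if_i(y)=0.$$
The $v_i$ are bounded, and $\gamma_iv_i^T(\hat y-y)\le\gamma_if_i(\hat y)\le0$ for $i\ge1$. Hence
$$\sum_{i\ge1}\gamma_i|f_i(\hat y)|\le\|g(x)-v_0\|\,\|\hat y-y\|.$$
This bounds $\gamma_i$ for the nonaffine constraints, so the sum of the affine terms is bounded too. By Carathéodory's theorem, that sum is a nonnegative combination of linearly independent gradients of active affine constraints. There are finitely many such families, so the new coefficients are bounded. Expressing the subgradients through active pieces gives (BM).

(b) By Carathéodory's theorem, choose for each $x$ a solution of (5) whose support gives independent vectors (6). Suppose that the norms of these solutions tend to infinity along some $x^i\to\bar x$. Pass to a subsequence with fixed support. By (GAIPCQ), the vectors (6) converge to independent vectors. The coefficients of $(g(x^i),1)$ then converge, a contradiction. □

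Case (b) is the setting of Meng and Zhao, whose analysis starts from the solvability of (5).

We use two standard facts from Bochnak et al. (1998): cylindrical decomposition, and the finiteness of the set of critical values of a real polynomial. We also need the following theorem.

**Proposition 2.2** (Kurdyka and Parusiński, 2006; see also Kocel-Cynk, 2007). *Every semialgebraic set in $\mathbb R^d\times\mathbb R^n$ is a finite union of semialgebraic sets $A$ with the following property. For every $t\in\mathbb R^d$, any two points $w,w'$ of $A_t=\{w:(t,w)\in A\}$ are joined in $A_t$ by an arc of length at most $C\|w-w'\|$, where $C$ does not depend on $t,w,w'$.*

**Corollary 2.1.** *There are constants $N,C$, depending only on $n$, such that for every polynomial map $\Psi:\mathbb R^n\to\mathbb R^n$ of degree at most two, the set*
$$\Omega=\{u:\Psi'(u)\text{ is invertible and }\|\Psi'(u)^{-1}\|\le1\}$$
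*is a union of at most $N$ sets on each of which $\|u-v\|\le C\|\Psi(u)-\Psi(v)\|$.*

*Proof.* Index the maps by their coefficient vectors $t$. The set $\{(t,w,u):u\in\Omega_t,\ \Psi_t(u)=w\}$ is semialgebraic. Its fibers over $(t,w)$ are discrete, hence finite. By cylindrical decomposition, it is a finite union of graphs of continuous semialgebraic maps $u=\phi(t,w)$. After subdivision, their domains $A$ have the property in Proposition 2.2.

Join $w,w'\in A_t$ by an arc as in that proposition. Near each point of the arc, $\phi(t,\cdot)$ agrees by continuity with a local inverse of $\Psi_t$ having Lipschitz constant at most $2$. The image of the arc therefore has length at most $2C\|w-w'\|$. The sets $\phi(t,A_t)$ give the required cover. □

Finally, let $c$ be a $C^2$ map into $\mathbb R^k$, where $k\le n$. Its *regular zero set*
$$Z(c)=\{u:c(u)=0,\ \operatorname{rank}c'(u)=k\}$$
is a manifold of dimension $n-k$. Let $\sigma_1(u)\ge\dots\ge\sigma_k(u)$ be the singular values of $c'(u)$, and let $\Delta_c(u)$ be their product. Let $\Pi_c(u)$ be the orthogonal projector onto $(\ker c'(u))^\perp$. We set

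$$\mathcal A_q(c,S)=\int_{Z(c)\cap S}\|\Pi_c(u)u\|^q\,\Delta_c(u)\,d\mathcal H^{n-k}(u). \tag{7}$$

For $k=0$ we have $Z(c)=\mathbb R^n$, $\Pi_c=0$ and $\mathcal A_q=0$.

## 3. MEAN SEMISMOOTHNESS OF $g$ FOR PIECEWISE $C^2$ PROGRAMS

Fix $\bar x\in\mathbb R^n$. Our assumptions are the following.

**Assumption 3.1.** The functions $f_0,\dots,f_m$ are convex and piecewise $C^2$ on $\mathbb R^n$, and $D\ne\emptyset$.

**Assumption 3.2.** (BM) holds at $\bar x$.

With $\varphi$ ranging over all the pieces, define
$$\omega(r)=r+\max_\varphi\ \max_{\|y-p(\bar x)\|\le r}\|\nabla^2\varphi(y)-\nabla^2\varphi(p(\bar x))\|.$$
This function is increasing and tends to $0$ as $r\downarrow0$.

The change of variables $y\mapsto M^{1/2}y$ reduces us to $M=I$. Replacing $f(y)$ by $f(p(\bar x)+y)-g(\bar x)^Ty$ then replaces $p(x)$ by $p(\bar x+x)-p(\bar x)$. These operations preserve (BM) and (GAIPCQ), and they affect our estimates only through constants. Until the end of the proof of Theorem 3.1 we therefore assume
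$$M=I,\qquad\bar x=p(\bar x)=0.$$
Then $p$ is nonexpansive, $\|p(x)\|\le\|x\|$, and $\mathcal R(x)=\|p(x)-p'(x)x\|\le2\|x\|$.

A *pattern* $\tau=(h,c)$ consists of a piece $h$ of $f_0$ and a list $c=(c_1,\dots,c_k)$, $0\le k\le n$, of functions taken from $\{h_j-h\}\cup\{\psi_l\}$. There are finitely many patterns. Given $r_0,\kappa_1>0$, let $X_\tau$ be the set of $x\in B_{r_0}$ such that $y=p(x)$ satisfies

$$h(y)=f_0(y),\qquad y\in Z(c),\qquad x=y+\nabla h(y)+c'(y)^T\mu \tag{8}$$

for some $\mu$ with $\|\mu\|\le\kappa_1$. No sign is imposed on $\mu$. Each $X_\tau$ is the intersection of a compact set and an open set, so it is measurable.

**Lemma 3.1.** *For suitable $r_0$ and $\kappa_1$, the sets $X_\tau$ with $0\in\operatorname{cl}X_\tau$ cover $B_{r_0}$. For each such pattern, one can add a linear combination of the $c_i$ to $h$ and apply an orthogonal matrix to $c$ so that $c=(a,b)$, with $s$ and $k-s$ components, and*

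$$h(0)=f_0(0),\quad\nabla h(0)=0,\quad c(0)=0,\quad\operatorname{rank}a'(0)=s,\quad b'(0)=0. \tag{9}$$

*After this change, (8) holds on $X_\tau$ with $\mu=(\xi,\zeta)\in\mathbb R^s\times\mathbb R^{k-s}$ satisfying*

$$\|\xi\|\le C\|x\|,\qquad\|\zeta\|\le C. \tag{10}$$

*Proof.* Take a bounded solution of (5), and let $h$ be any piece of $f_0$ active at $y$. Then $x-y-\nabla h(y)$ is a combination, with bounded coefficients, of the vectors $\nabla(h_j-h)(y)$, $j\in J(y)$, and $\nabla\psi_l(y)$, $l\in L(y)$.

Among these vectors choose a basis of their span whose parallelepiped has maximal volume. By Cramer's rule, each of the other vectors has coordinates in $[-1,1]$ in this basis. This gives (8) with a uniform $\kappa_1$. Shrinking $r_0$ removes the patterns with $0\notin\operatorname{cl}X_\tau$.

For a remaining pattern, let $x\to0$ in $X_\tau$ along a sequence for which $\mu\to\bar\mu$. We obtain $h(0)=f_0(0)$, $c(0)=0$ and $\nabla h(0)+c'(0)^T\bar\mu=0$. Replace $h$ by $h+\bar\mu^Tc$ and $\mu$ by $\mu-\bar\mu$. A singular value decomposition of $c'(0)$ now gives (9), and $\mu$ remains bounded. Finally,
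$$a'(0)^T\xi=x-y-\nabla h(y)-(c'(y)-c'(0))^T\mu=O(\|x\|),$$
which proves (10). □

From now on we use only these patterns, in the form (9). For $x\in X_\tau$ put
$$H=I+\nabla^2h(y)+\sum_i\mu_i\nabla^2c_i(y).$$
These matrices are uniformly bounded.

**Lemma 3.2.** *For almost every $x\in X_\tau$ the following holds, with $y=p(x)$. If the columns of $U$ form an orthonormal basis of $\ker c'(y)$, then $U^THU$ is invertible and*

$$p'(x)=U(U^THU)^{-1}U^T,\qquad\|(U^THU)^{-1}\|\le1. \tag{11}$$

*(For $k=n$ this means $p'(x)=0$.) Moreover,*

$$\mathcal R(x)\le C\|\Pi_c(y)y\|+C\|x\|\,\omega(\|x\|). \tag{12}$$

*Proof.* Almost every $x\in X_\tau$ is a density point of $X_\tau$ at which $W=p'(x)$ exists. Fix such a point. Extend $\mu$ to a neighborhood of it by the formula
$$\mu=(c'(y)c'(y)^T)^{-1}c'(y)\,(x-y-\nabla h(y)),\qquad y=p(x).$$
This extension is differentiable at the fixed point. The maps $c(p(x))$ and $x-p(x)-\nabla h(p(x))-c'(p(x))^T\mu(x)$ vanish on $X_\tau$, so their derivatives vanish at the density point. Thus
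$$c'(y)W=0,\qquad I=HW+c'(y)^T\mu'(x).$$
The first equation gives $W=UU^TW$. The second then gives $U^T=(U^THU)U^TW$. Hence $U^THU$ is invertible, and (11) follows because $\|W\|\le1$.

By (11), $Wc'(y)^T=0$ and $WHu=u$ for all $u\in\ker c'(y)$. By (9) and (10),
$$\nabla h(y)+b'(y)^T\zeta=\Big(\nabla^2h(y)+\sum_i\zeta_i\nabla^2b_i(y)\Big)y+O(\|x\|\omega(\|x\|)),$$
and $\sum_i\xi_i\nabla^2a_i(y)y=O(\|x\|^2)$. So (8) becomes
$$x=Hy+a'(y)^T\xi+O(\|x\|\omega(\|x\|)).$$
Applying $W$, we obtain $y-Wx=(I-WH)\Pi_c(y)y+O(\|x\|\omega(\|x\|))$, which proves (12). □

The first term in (12) can be comparable to $\|x\|$ when $c'(y)$ is nearly singular. The next lemma shows that few points $x$ are mapped to such $y$. This is the role of the weight $\Delta_c$ in (7).

**Lemma 3.3.** *For $q\ge1$ and $0<r\le r_0$,*

$$\int_{X_\tau\cap B_r}\|\Pi_c(p(x))p(x)\|^q\,dx\le Cr^s\mathcal A_q(c,B_r). \tag{13}$$

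*Proof.* Consider the $C^1$ map $\Phi(y,\mu)=y+\nabla h(y)+c'(y)^T\mu$ on the $n$-dimensional manifold $Z(c)\times\mathbb R^k$. Its Jacobian is
$$|\det[\,HU,\ c'(y)^T\,]|\le\|H\|^{n-k}\Delta_c(y).$$
Every $x\in X_\tau\cap B_r$ equals $\Phi(p(x),\mu)$, where $p(x)\in Z(c)\cap B_r$ and $\mu$ lies in $\{\|\xi\|\le Cr,\ \|\zeta\|\le C\}$. The last set has measure $O(r^s)$. The area formula gives (13). □

To estimate $\mathcal A_q$ we rescale. Put
$$c^\rho(u)=\big(\rho^{-1}a(\rho u),\ \rho^{-2}b(\rho u)\big),\qquad P(u)=\big(a'(0)u,\ \tfrac12b''(0)[u,u]\big).$$
Then $\Pi_c(\rho u)=\Pi_{c^\rho}(u)$ and $\Delta_c(\rho u)=\rho^{k-s}\Delta_{c^\rho}(u)$. Using these identities and (9), we have for small $\rho$

$$\mathcal A_q(c,\rho S)=\rho^{n-s+q}\mathcal A_q(c^\rho,S),\qquad\|c^\rho-P\|_{C^2(Q_0)}\le C\omega(\sqrt n\rho). \tag{14}$$

The next two lemmas concern arbitrary maps $c$ into $\mathbb R^k$, $1\le k\le n$, of class $C^2$ near $Q_0$.

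**Lemma 3.4.** *Let each component $P_i$ of $P$ be a homogeneous polynomial of degree $d_i\in\{1,2\}$, possibly zero. Let $S_0=\{u:\frac12\le\|u\|_\infty\le1\}$. If $\|c-P\|_{C^2(Q_0)}\le\varepsilon$ with $0<\varepsilon\le1$, then*
$$\mathcal A_2(c,S_0)\le C\varepsilon,$$
*where $C$ depends only on $P$ and $n$.*

*Proof.* The set $S_0$ is a union of $2n$ congruent pieces. Up to permutations and sign changes of the coordinates, each is the image of $Q_1=[\frac12,1]\times[-1,1]^{n-1}$ under $\Theta(t,\theta)=t(1,\theta)$. We treat this piece. Put
$$\tilde c_i(t,\theta)=t^{-d_i}c_i(\Theta(t,\theta))=P_i(1,\theta)+e_i(t,\theta),\qquad\|e\|_{C^2(Q_1)}\le C\varepsilon.$$

At a zero, with $u=\Theta(t,\theta)$, we have $\tilde c'=\operatorname{diag}(t^{-d_i})\,c'(u)\,\Theta'$. The matrix $\Theta'$ and its inverse are bounded. It maps $\ker\tilde c'$ onto $\ker c'(u)$ and the first unit vector $\mathbf e$ to $u/t$. Since $\|\Pi_c(u)u\|$ is the distance from $u$ to $\ker c'(u)$, it suffices to show that
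$$\int_{Z(\tilde c)\cap Q_1}\|\Pi_{\tilde c}\mathbf e\|^2\Delta_{\tilde c}\,d\mathcal H^{n-k}\le C\varepsilon.$$

For a set $K$ of $k$ column indices, let $m_K$ be the corresponding minor of $A=\tilde c'$. If $A_1$ is the first column of $A$, then
$$\det(AA^T-A_1A_1^T)=\Delta_{\tilde c}^2\,(1-\|\Pi_{\tilde c}\mathbf e\|^2).$$
The Cauchy–Binet formula therefore gives $\|\Pi_{\tilde c}\mathbf e\|^2\Delta_{\tilde c}^2=\sum_{K\ni1}m_K^2$. The projection of $Z(\tilde c)$ onto the coordinates outside $K$ has Jacobian $|m_K|/\Delta_{\tilde c}$. By the area formula, it is enough to prove

$$\sum_{z\in\Sigma,\ \tilde c(z)=0}|m_K(z)|\le C\varepsilon \tag{15}$$

for every $K\ni1$ and every slice $\Sigma$ of $Q_1$ obtained by fixing the coordinates outside $K$.

The slice is a $k$-dimensional box with coordinates $z=(t,\vartheta)$. For $\lambda\in[-1,1]^k$ define on it
$$F_\lambda(z)=C_1(\varepsilon t^2+\|\vartheta\|^2)+\lambda^T\tilde c(z).$$
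The second derivative of $\lambda^T\tilde c$ in a direction $(\dot t,\dot\vartheta)$ has absolute value at most $C(\varepsilon\dot t^2+\|\dot\vartheta\|^2)$. So, for a fixed large $C_1$, every $F_\lambda$ is strictly convex.

To each zero $z$ attach the parallelepiped
$$\Gamma_z=\{\nabla F_\lambda(z):\lambda\in[-1,1]^k\},$$
whose volume is $2^k|m_K(z)|$. All the $F_\lambda$ agree with $F_0$ at the zeros. Hence, for distinct zeros $z,z'$ and any $\lambda,\lambda'$,
$$\nabla F_\lambda(z)^T(z'-z)<F_0(z')-F_0(z)<\nabla F_{\lambda'}(z')^T(z'-z).$$
The sets $\Gamma_z$ are therefore disjoint. They all lie in $[-C\varepsilon,C\varepsilon]\times[-C,C]^{k-1}$. Comparing volumes proves (15). □

**Lemma 3.5.** *Let $0<\alpha\le1$, and suppose that $\|c''(u)-c''(v)\|\le\|u-v\|^\alpha$ on $Q_0$. Then*

$$\int_{Z(c)\cap Q_0}\ \prod_{i=1}^k\min\{1,\sigma_i(u)\}\,d\mathcal H^{n-k}(u)\le C, \tag{16}$$

*where $C$ depends only on $n$ and $\alpha$. No bound on $c$, $c'$ or $c''$ is required.*

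*Proof.* For $1\le j\le k$ and $\beta>0$, let $Z_j(\beta)=\{u\in Q_0:c(u)=0,\ \sigma_j(u)\ge\beta\}$. All constants in this proof depend only on $n$ and $\alpha$.

*Step 1.* We claim that there is $\gamma\in(0,1]$ with the following property. If $Q\subseteq Q_0$ is a cube of side $\delta$ and $\delta^{1+\alpha}\le\gamma\beta$, then $Z_j(\beta)\cap Q$ is a union of at most $C$ sets, on each of which

$$\|u-v\|\le C\|\pi u-\pi v\| \tag{17}$$

for some coordinate projection $\pi$ onto $\mathbb R^{n-j}$.

Let $T$ be the second-order Taylor polynomial of $c$ at the center of $Q$. Then $\|c'-T'\|\le C\gamma\beta$ on $Q$. Let $u\in Z_j(\beta)\cap Q$ and $A=T'(u)$. For small $\gamma$ we have $\sigma_j(A)\ge\beta/2$.

Choose a $j\times j$ submatrix $A_{\mathcal IK}$ whose determinant has maximal absolute value. By Cauchy–Binet, this value is at least $\sigma_1(A)\cdots\sigma_j(A)/C$. Minors of order $j-1$ have absolute value at most $\sigma_1(A)\cdots\sigma_{j-1}(A)$. Hence $\|A_{\mathcal IK}^{-1}\|\le C/\beta$. By maximality and Cramer's rule, the entries of $A_{\mathcal IK}^{-1}A_{\mathcal IK^c}$ lie in $[-1,1]$.

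Let $\pi$ be the projection onto the coordinates outside $K$, and put $\Psi=(T_{\mathcal I}/\beta,\ \pi)$. The last two bounds show that $\|\Psi'(u)^{-1}\|\le C_0$, with $C_0$ depending only on $n$. Apply Corollary 2.1 to $C_0\Psi$ for each of the boundedly many pairs $(\mathcal I,K)$. This covers $Z_j(\beta)\cap Q$ by at most $C$ sets on which
$$\|u-v\|\le C\beta^{-1}\|T(u)-T(v)\|+C\|\pi u-\pi v\|.$$
Since $c(u)=c(v)=0$, we have $\|T(u)-T(v)\|\le C\gamma\beta\|u-v\|$. None of these constants depends on $\gamma$, so a small $\gamma$ gives (17).

*Step 2.* Let $Q$ be a dyadic cube as in Step 1. Subdivide $\pi Q$ into dyadic cubes of side $\delta'\le\delta$. By (17), $Z_j(\beta)\cap Q$ meets at most $C(\delta/\delta')^{n-j}$ dyadic cubes of side $\delta'$. Also by (17), $\mathcal H^{n-j}(Z_j(\beta)\cap Q)\le C\delta^{n-j}$.

Now let $1\ge\beta_1\ge\dots\ge\beta_k>0$ and $G=\bigcap_jZ_j(\beta_j)$. Let $\delta_j$ be the largest power of $2$ with $\delta_j^{1+\alpha}\le\gamma\beta_j$. Let $N_j$ be the number of dyadic subcubes of $Q_0$ of side $\delta_j$ that meet $G$. Then
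$$N_1\le C\delta_1^{-n},\qquad N_{j+1}\le CN_j(\delta_j/\delta_{j+1})^{n-j}.$$
By induction, $N_j\delta_j^{n-j}\le C(\delta_1\cdots\delta_j)^{-1}$. Therefore

$$\mathcal H^{n-k}(G)\le CN_k\delta_k^{n-k}\le C\prod_{j=1}^k\beta_j^{-1/(1+\alpha)}. \tag{18}$$

*Step 3.* Partition $Z(c)\cap Q_0$ according to the integers $1\le l_1\le\dots\le l_k$ for which $2^{-l_j}<\min\{1,\sigma_j\}\le2^{1-l_j}$. By (18) with $\beta_j=2^{-l_j}$, the integral in (16) is at most
$$C\prod_{j=1}^k\sum_{l\ge1}2^{-l\alpha/(1+\alpha)}<\infty.\qquad\square$$

We can now prove the main result, which we state for general $M$ and $\bar x$.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\mathcal R$ be given by (3).*

*(i) The map $g$ is directionally differentiable at $\bar x$, and there is $C$ such that*

$$\operatorname*{avg}_{B(\bar x,r)}\mathcal R^2\le Cr^2\omega(Cr) \tag{19}$$

*for all small $r$. Consequently there is a set $E$ of density zero at $\bar x$ such that $\mathcal R(x)=o(\|x-\bar x\|)$ as $x\to\bar x$ outside $E$.*

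*(ii) Suppose that the Hessians of the pieces are $\alpha$-Hölder near $p(\bar x)$, where $0<\alpha\le1$. Then there is $C$ such that, for all small $r$ and all $1\le q<\infty$,*
$$\Big(\operatorname*{avg}_{B(\bar x,r)}\mathcal R^q\Big)^{1/q}\le Cr^{1+\alpha/q}.$$

*(iii) If (GAIPCQ) holds at $p(\bar x)$, then $g$ is piecewise $C^1$ near $\bar x$, and hence semismooth at $\bar x$.*

*Under Slater's condition, Assumption 3.2 holds at every $\bar x\in\mathbb R^n$.*

*Proof.* The last sentence is Proposition 2.1(a). For the rest we use the normalization made above.

(i) Fix a pattern. The sets $\rho_iS_0$, with $\rho_i=2^{-i}r$ and $i\ge0$, cover $B_r\setminus\{0\}$, and the origin contributes nothing to (7). By (14) and Lemma 3.4,
$$\mathcal A_2(c,B_r)\le C\sum_{i\ge0}\rho_i^{n-s+2}\omega(\sqrt n\rho_i)\le Cr^{n-s+2}\omega(\sqrt nr).$$
By (12) and (13), $\int_{X_\tau\cap B_r}\mathcal R^2\le Cr^{n+2}\omega(\sqrt nr)$. Summing over the patterns gives (19).

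With $C$ as in (19), let $E$ be the set where $\mathcal R(x)$ is undefined or exceeds $\|x\|\,\omega(2C\|x\|)^{1/4}$. By Chebyshev's inequality, $E\cap(B_r\setminus B_{r/2})$ has measure $O(r^n\omega(Cr)^{1/2})$. Summing over dyadic shells shows that $E$ has density zero at $0$.

For directional differentiability, fix $x$ and put $\eta_t(x)=(\eta(tx)-\eta(0))/t^2$. This is bounded and continuous in $t>0$, so its cluster values as $t\downarrow0$ form an interval.

Take a sequence $t\downarrow0$ that realizes one cluster value. By (10), we may pass to a subsequence along which $tx$ stays in one set $X_\tau$, $p(tx)/t\to u$ and $(\xi/t,\zeta)\to v$. Dividing the last equation of (8) by $t$, and using $c^t(p(tx)/t)=0$ and (14), we obtain
$$P(u)=0,\qquad x=u+\nabla^2h(0)u+P'(u)^Tv.$$
Thus $(u,v)$ is a critical point of the polynomial
$$\tfrac12u^T\nabla^2h(0)u+\tfrac12\|u-x\|^2+v^TP(u).$$
Moreover, $\eta(tx)=h(p(tx))+\frac12\|p(tx)-tx\|^2$ and $\eta(0)=h(0)$. So the cluster value is the corresponding critical value.

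There are finitely many patterns, and each of these polynomials has finitely many critical values. The interval of cluster values is therefore a single point, and $\eta_t$ converges pointwise. The gradients $\nabla\eta_t=g(t\,\cdot)/t$ are nonexpansive and vanish at $0$. Every locally uniform subsequential limit of them is the gradient of $\lim\eta_t$. By the Arzelà–Ascoli theorem, $g(tx)/t$ converges for every $x$.

(ii) Fix a pattern with $k\ge1$, and let $\varepsilon=C_2r^\alpha$. For a large fixed $C_2$ and small $r$, we have $\varepsilon\le1$ and
$$\|c^r-P\|_{C^2(Q_0)}\le\varepsilon,\qquad\|(c^r)''(u)-(c^r)''(v)\|\le\varepsilon\|u-v\|^\alpha\quad\text{on }Q_0.$$

Let $u\in Z(c^r)\cap Q_0$, and let $\sigma_i$ denote the singular values of $(c^r)'(u)$. Since $c^r(u)=0$, we have $\|P(u)\|\le C\varepsilon$. Euler's identity $P_i'(u)u=d_iP_i(u)$ then gives $\|(c^r)'(u)u\|\le C\varepsilon$. Hence
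$$\|\Pi_{c^r}(u)u\|\le C\min\{1,\varepsilon/\sigma_k\}.$$
The $\sigma_i$ are uniformly bounded and $\varepsilon\le1$, so $\sigma_i\le C\min\{1,\sigma_i/\varepsilon\}$. It follows that
$$\|\Pi_{c^r}(u)u\|\,\Delta_{c^r}(u)\le C\sigma_1\cdots\sigma_{k-1}\min\{\sigma_k,\varepsilon\}\le C\varepsilon\prod_{i=1}^k\min\{1,\sigma_i/\varepsilon\}.$$

Lemma 3.5, applied to $c^r/\varepsilon$, yields $\mathcal A_1(c^r,Q_0)\le Cr^\alpha$. This bound is trivial for $k=0$. Combining it with (12), (13), (14) and $\omega(r)\le Cr^\alpha$, we get
$$\int_{B_r}\mathcal R\le Cr^{n+1+\alpha}.$$
This is the case $q=1$. The general case follows from $\mathcal R^q\le(2r)^{q-1}\mathcal R$ on $B_r$.

(iii) Consider a pattern for which $X_\tau$ has positive measure in every neighborhood of $0$. Choose $x^i\to0$ in $X_\tau$ at which (11) holds. For the pattern in its original form, $c'(y)$ has rank $k$ exactly when the vectors (6) are independent, where $J$ and $L$ index $h$ and the pieces occurring in $c$. These pieces are active at $p(x^i)$. So (GAIPCQ) gives $\operatorname{rank}c'(0)=k$. Thus $s=k$, and $\mu=O(\|x\|)$ on $X_\tau$.

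Passing to the limit in (11) along a subsequence shows that $U^T(I+\nabla^2h(0))U$ is invertible for an orthonormal basis $U$ of $\ker c'(0)$. Hence the map
$$(y,\mu)\mapsto\big(y+\nabla h(y)+c'(y)^T\mu,\ c(y)\big)$$
has a nonsingular derivative at $(0,0)$. By the inverse function theorem and (8), $p$ agrees on $X_\tau$ near $0$ with a $C^1$ map $p_\tau$.

The patterns just considered cover almost all of a small ball about $0$. The set where $p$ agrees with one of the $p_\tau$ is closed in that ball and has full measure, so it is the whole ball. Thus $p$ and $g$ are piecewise $C^1$ near $0$. □

**Example 3.1** (sharpness). Let $n=1$, $M=1$, $m=0$ and $0<\alpha\le1$. Put $\phi(0)=0$ and
$$\phi(y)=\delta\chi(y)|y|^{2+\alpha}\sin(\pi\log_2|y|),\qquad f_0(y)=\tfrac12y^2+|\phi(y)|.$$
Here $\chi$ is smooth, compactly supported and equal to $1$ on $[-1,1]$, and $\delta>0$ is so small that $|\phi''|\le\frac12$. Then $f_0$ is the maximum of the strongly convex functions $\frac12y^2\pm\phi$. Their second derivatives are $\alpha$-Hölder, and $f_0$ is minimized at $\bar x=0$.

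At $y_i=2^{-i}$, $i\ge1$, we have $\phi(y_i)=0$ and $|\phi'(y_i)|=\delta'y_i^{1+\alpha}$, where $\delta'=\pi\delta/\ln2$. Hence
$$p(x)=y_i,\quad g'(x)=1,\quad\mathcal R(x)=y_i\qquad\text{whenever }|x-2y_i|<\delta'y_i^{1+\alpha}.$$
So $g$ is not semismooth at $0$. For $r=4y_i$ and large $i$, the mean of $\mathcal R^q$ over $B_r$ is at least a fixed positive multiple of $r^{q+\alpha}$. Thus no exponent in Theorem 3.1(ii) can be increased.

Newton's method for $g=0$ maps $2y_i$ to $y_i=2y_{i+1}$. It converges only linearly from these points, although $g$ is affine near every iterate.

A random perturbation removes this failure. Consider the following method, in which $p$ is evaluated exactly. If $g(x_i)=0$, put $x_{i+1}=x_i$. Otherwise:

1. Draw $z_i$ uniformly from $B(x_i,\|g(x_i)\|)$.
2. Put $w_i=z_i-g'(z_i)^{-1}g(z_i)$ if this is defined, and $w_i=p(x_i)$ if it is not.
3. Let $x_{i+1}$ be whichever of $w_i$ and $p(x_i)$ has the smaller value of $\eta$, taking $w_i$ in a tie.

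**Corollary 3.1.** *Let $\bar x$ solve (1), let Assumptions 3.1 and 3.2 hold, and let $\eta$ be strongly convex near $\bar x$. Put $e_i=\|x_i-\bar x\|$. From any starting point, $e_i\to0$, and*
$$\mathbb E[e_{i+1}\mid x_i]\le Ce_i\,\omega(Ce_i)^{1/2}$$
*whenever $e_i$ is small. If the Hessians of the pieces are $\alpha$-Hölder near $\bar x$, the right side can be replaced by $Ce_i^{1+\alpha}$, and almost surely*
$$\limsup_{i\to\infty}e_i^{1/(1+\alpha)^i}<1.$$
*In particular, for Lipschitz Hessians the convergence is almost surely R-quadratic.*

*Proof.* We have
$$\eta(x_{i+1})\le\eta(p(x_i))\le f(p(x_i))\le\eta(x_i)-\frac{\|g(x_i)\|^2}{2\|M\|}.$$
The convex function $\eta$ has the unique minimizer $\bar x$, so its sublevel sets are bounded. Hence $g(x_i)\to0$ and $x_i\to\bar x$. Near $\bar x$, the quantities $\eta(x)-\eta(\bar x)$, $\|g(x)\|^2$ and $\|x-\bar x\|^2$ are comparable. So the convergence is at least R-linear.

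Let $e_i>0$ be small. The sampling ball lies in $B(\bar x,(1+\|M\|)e_i)$ and occupies at least a fixed fraction of it. By strong convexity, $g'(z_i)^{-1}$ exists almost surely and is uniformly bounded. Since $g(\bar x)=0$, we get $\|w_i-\bar x\|\le C\mathcal R(z_i)$. From $\eta(x_{i+1})\le\eta(w_i)$ it follows that $e_{i+1}\le C\mathcal R(z_i)$. The two bounds on the expectation now follow from (19) with the Cauchy–Schwarz inequality, and from Theorem 3.1(ii) with $q=1$.

In the Hölder case, Markov's inequality bounds by $C/i^2$ the probability that $e_i$ is below the smallness threshold and $e_{i+1}>i^2e_i^{1+\alpha}$. By the Borel–Cantelli lemma, almost surely $e_{i+1}\le i^2e_i^{1+\alpha}$ for all large $i$. We may assume that no $e_i$ vanishes, and we put $\ell_i=-\ln e_i$. For large $i_0$ and all $i\ge i_0$,
$$(1+\alpha)^{i_0-i}\ell_i\ge\ell_{i_0}-2\sum_{j\ge0}(1+\alpha)^{-j-1}\ln(i_0+j).$$
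The sum is $O(\ln i_0)$, while $\ell_{i_0}$ grows at least linearly in $i_0$. The right side is therefore positive for large $i_0$, which proves the claim. □

**Remark 3.1.** Assumption 3.2 cannot simply be omitted. Every nonempty closed convex set in $\mathbb R^n$ is the zero set of a nonnegative convex $C^\infty$ function (Azagra and Ferrera, 2002). Shapiro (1994) constructed a planar convex set whose projection is not directionally differentiable. With this feasible set, $f_0=0$ and $M=I$, part (i) of the theorem fails.

**Remark 3.2.** The derivative in (3) cannot be replaced by the worst element of the Clarke Jacobian. Let $F\subset\mathbb R$ be compact, perfect and nowhere dense, with density one at $0$. In Example 3.1, use instead a $C^\infty$ function $\phi$ with $|\phi''|\le\frac12$ that vanishes on $F$ and has a simple zero in each bounded gap of $F$. For $y\in F$ we have $p(2y)=y$, and $2y$ is a limit of points where $g'=1$. So $1\in\partial g(x)$ on the set $2F$, which has density one at $0$. The corresponding residual there is $|x|/2$.

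## 4. CONCLUSION

For piecewise $C^2$ convex programs with locally bounded multipliers, pointwise semismoothness of $g$ can fail once (GAIPCQ) is dropped, but the estimate in the mean holds at every point. With $\alpha$-Hölder Hessians, its best general order in $L^q$ is $1+\alpha/q$. When $\eta$ is strongly convex near the solution, this is enough for a randomly perturbed Newton method to attain the R-order $1+\alpha$ known from smooth problems. Our convergence result assumes exact proximal points. Extending it to inexact ones, as in Fukushima and Qi (1996), and extending the mean estimates to nonpolyhedral conic constraints are left for future work.
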